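# Adaptive Discounted Control with Unknown Disturbance Distribution: a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $x_{t+1}=F(x_t,a_t,\xi_t)$ in which $F$ is known and merely measurable, and the observed i.i.d. disturbances have an unknown distribution that need not have a density. Suppose that the costs are bounded or obey a known drift condition, and that the actions are finite in number or finitely approximable. We construct one randomized policy that is asymptotically discount optimal whenever the state at time $2t$ retains $o(t\log\log t)$ units of information about the history up to time $t$. This order is sharp in the worst case. For every $\delta>0$ there is a two-action model, with at most $\exp(\delta t\log\log t)$ reachable states for large $t$, in which every policy fails for some distribution. For finite action sets and bounded costs, the usual empirical policies are guaranteed to work when the number of reachable states is subexponential, and they can fail at every exponential growth rate.

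AMS subject classifications: 93E35, 90C40.

Key Words: Adaptive control; discounted cost; empirical distribution; resampling; information bounds.

## 1 Introduction

This paper concerns controlled processes on Borel spaces of the form

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\ldots \tag{1}$$

The controller knows $F$ and the one-stage cost. It observes the i.i.d. disturbances $\xi_t$ but does not know their distribution $\theta$. Its aim is asymptotic discount optimality: the cost incurred from stage $t$ onward should approach the least cost attainable from $x_t$ when $\theta$ is known.

Hilgert and Minjárez-Sosa [10] treat a general $\theta$ by putting the empirical distribution in its place. They need an equicontinuity condition on the value function composed with $F$, and a drift inequality for every empirical distribution. Since the sample arrives whatever the controller does, one might expect such conditions to be artifacts of the proof.

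There is, however, a real obstruction. The disturbances form the sample, and they also drive the state. The question to be answered at stage $t$, namely which action is best at $x_t$, is therefore selected by the sample itself. We determine how much the state may remember before this makes adaptation impossible.

1. Assume bounded costs or a known drift condition under $\theta$, and finite or finitely approximable actions. Then a single policy is asymptotically discount optimal whenever the memory of the state is $o(t\log\log t)$. No continuity of the model and no density are required.
2. With memory $\delta t\log\log t$, for any $\delta>0$, all policies can fail. This happens with two actions, bounded costs and continuous $F$. Our upper and lower bounds on the loss have the same order in $\delta$.
3. For finite action sets and bounded costs, measure memory by the logarithm of the number of reachable states. The threshold for the two policies of [10] is then $t$, so they fail on models where adaptation is possible.
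4. For two-action models with bounded costs and exponentially many reachable states, the minimax expected discrepancy at stage $T$ has order $1/\log\log T$.

The new policy resamples past disturbances, giving equal weight to geometrically growing blocks of time. It draws only from a secret random half of each block.

Earlier nonparametric adaptive policies rest on regularity of the model [3, 9, 10] or on a density for $\theta$ [8]. More recent work gives consistency and rates for empirical models under continuity hypotheses [11, 20], and limit theorems for the empirical optimality equation [4]. With fresh simulated samples, planning at a given state needs no regularity [12], but in (1) the sample is not fresh.

The reuse of a sample is the subject of adaptive data analysis. There the empirical mean of a selected query is known to be accurate if the selection carries $o(t)$ information about the $t$ observations [5, 17]. This accounts for the positive half of item 3, and our notion of memory is a variant of the approximate max-information of [5]. Item 1 reaches beyond the range in which those bounds are informative. Zrnic and Hardt [21] model the analyst as a dynamical system, but their system receives only answers to queries, whereas (1) receives the observations themselves.

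Several ingredients are borrowed. The stability of subsampling is due to Blanc [1], the replacement argument in relative entropy follows [7], and a secret half sample is used in [19]. Logarithmic weights are familiar from the almost sure central limit theorem [2]. Queries on which the posterior stays uncertain underlie Elder's lower bounds [6]. The order $t\log\log t$ was found by Pagh, Segev and Wieder [15] as the space needed to approximate a set of unknown size, and the state in our counterexample is a version of their first data structure. To our knowledge, it has not been shown before that smaller memory permits consistent estimation and control. This is the content of Lemmas 4.3 and 4.4.

Section 2 describes the model. Section 3 defines the memory and the policy and states Theorems 3.4 and 3.5, whose proofs occupy Section 4. Section 5 verifies the memory condition for several standard classes of systems.

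**Remark 1.1** *Measurability refers to Borel $\sigma$-algebras, and $\mathbb P(S)$ is the set of probability measures on $S$. We write $\mathcal L(Z)$ for the law of $Z$, and $\|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|$. Logarithms are natural unless a base is shown.*

## 2 Markov control models

The state space $X$, the action space $A$ and the disturbance space $S$ are Borel spaces. The sets $A(y)$ of admissible actions are nonempty and have a Borel graph $\mathbb K$. The map $F:\mathbb K\times S\to X$ and the cost $c:\mathbb K\to[0,\infty)$ are measurable. The transition law is

$$Q(B\mid y,a):=\theta\{s:F(y,a,s)\in B\}.$$

A *selector* is a measurable map $f:X\to A$ with $f(y)\in A(y)$ for all $y$.

The history at stage $t$ is $h_t=(x_0,a_0,\xi_0,\ldots,x_{t-1},a_{t-1},\xi_{t-1},x_t)$. A policy is a sequence of stochastic kernels $\pi_t(da\mid h_t)$ concentrated on $A(x_t)$, and $\Pi$ is the set of all policies. Fix $\alpha\in(0,1)$ and put $H:=1/(1-\alpha)$. With the dependence on $\theta$ left implicit, let

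$$V^{(t)}(\pi,x):=E_x^\pi\sum_{j\ge t}\alpha^{j-t}c(x_j,a_j),\qquad V^*(x):=\inf_{\pi\in\Pi}V^{(0)}(\pi,x).$$

**Definition 2.1** *The asymptotic loss of a policy $\pi$ is*

$$\Delta(\pi,\theta,x):=\limsup_{t\to\infty}\big|V^{(t)}(\pi,x)-E_x^\pi V^*(x_t)\big|.$$

*Following Schäl [18], we call $\pi$ asymptotically discount optimal at $(\theta,x)$ if $\Delta(\pi,\theta,x)=0$.*

The discrepancy function is

$$\Phi(y,a):=c(y,a)+\alpha\int V^*(F(y,a,s))\,\theta(ds)-V^*(y).$$

In all the cases considered below, $V^*$ is measurable, and $Ec(x_t,a_t)$ and $EV^*(x_t)$ are bounded in $t$. Telescoping then gives

$$V^{(t)}(\pi,x)-E_x^\pi V^*(x_t)=\sum_{j\ge t}\alpha^{j-t}E_x^\pi\Phi(x_j,a_j). \tag{2}$$

Finally, $X_t$ denotes the set of states reachable from $x$ in exactly $t$ steps, under arbitrary admissible actions and arbitrary disturbances.

## 3 Main result

Besides the model, the controller is given:

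- a measurable $W:X\to[1,\infty)$ with $c(y,a)\le W(y)$;
- constants $p\in(1,\infty]$, $\beta_0\in[0,1)$ and $b_0\ge0$;
- a sequence of selectors $f_1,f_2,\ldots$

The value $p=\infty$ stands for bounded costs, in which case $W\equiv1$ and $b:=1$. For $p<\infty$ put $b:=1+b_0/(1-\beta_0)$. Let $V_q$ be the value function when only the actions $f_1(y),\ldots,f_q(y)$ are allowed at each $y$.

**Assumption 3.1** *a) If $p<\infty$, then for all $(y,a)\in\mathbb K$,*

$$\int W^p(F(y,a,s))\,\theta(ds)\le\beta_0W^p(y)+b_0. \tag{3}$$

*b) As $q\to\infty$, $V_q\to V^*$ uniformly on each set $\{W\le w\}$.*

When $A$ is finite we let $f_1(y),\ldots,f_{|A|}(y)$ list $A(y)$, so that (b) is automatic. If also $0\le c\le1$, the assumption holds for every $\theta$.

For $t\ge1$ put

$$k=k(t):=\lfloor\log_4t\rfloor,\qquad q=q(t):=\lceil\log(k+2)\rceil,$$

and let $k(0):=0$, $q(0):=1$. Let $\Pi_0$ consist of the policies that choose $a_t$ among $f_1(x_t),\ldots,f_{q(t)}(x_t)$.

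**Definition 3.2** *Fix $\theta$ and $x$. For $\varepsilon>0$, the memory $I_t(\varepsilon)$ is the infimum of the numbers $I\ge0$ with the following property. For each $\pi\in\Pi_0$ there is $\nu\in\mathbb P(X)$ such that*

$$P_x^\pi\big((h_t,x_{2t})\in\Gamma\big)\le e^{I}\,(\mathcal L(h_t)\otimes\nu)(\Gamma)+\varepsilon\quad\text{for all measurable }\Gamma. \tag{4}$$

*The memory rate is*

$$\kappa(\theta,x):=\sup_{\varepsilon>0}\ \limsup_{t\to\infty}\frac{I_t(\varepsilon)}{t\log\log t}\in[0,\infty].$$

If $X_{2t}$ is finite, the uniform distribution $\nu$ on it gives

$$I_t(\varepsilon)\le\log|X_{2t}|. \tag{5}$$

Section 5 gives bounds for uncountable state spaces.

We now construct the policy. For $\mu\in\mathbb P(S)$ and integers $L,q\ge1$, the contraction principle provides a unique bounded measurable solution $G=G_\mu^{L,q}$ of

$$G(y,i)=\min\{c(y,f_i(y)),L\}+\alpha\int\min_{j\le q}G\big(F(y,f_i(y),s),j\big)\,\mu(ds),\qquad i\le q. \tag{6}$$

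It takes values in $[0,LH]$. Put $\psi_L(y):=HbW^p(y)L^{1-p}$ if $p<\infty$, and $\psi_L:=0$ if $p=\infty$.

**Definition 3.3** *For $m\ge1$ let $B_m:=\{4^m,\ldots,2\cdot4^m-1\}$. Independently of each other and of the disturbances, draw uniformly distributed subsets $U_m\subset B_m$ of size $4^m/2$. The policy $\pi^*$ uses $f_1(x_t)$ while $k(t)<12$. At each later stage $t$ it proceeds as follows, with fresh randomization.*

*a) Put $n:=\lceil\sqrt k\rceil$ and $M:=\lfloor k/(3n)\rfloor\ge1$. Split the integers $k-nM,\ldots,k-1$, in increasing order, into consecutive groups $\mathcal K_1,\ldots,\mathcal K_n$ of size $M$.*

*b) Independently for each $i\le n$, draw $m_i$ uniformly from $\mathcal K_i$ and then $J_i$ uniformly from $U_{m_i}$. Let $\hat\theta_t$ be the empirical distribution of $\xi_{J_1},\ldots,\xi_{J_n}$.*

*c) With probability $1/n$, choose $i$ uniformly from $\{1,\ldots,q\}$. Otherwise choose the least $i\le q$ that minimizes*

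$$\hat G_t(i):=\inf_{L=1,2,\ldots}\Big\{G_{\hat\theta_t}^{L,q}(x_t,i)+\psi_L(x_t)\Big\}.$$

*Apply the action $f_i(x_t)$.*

Each value $u$ of $U=(U_m)$ determines a policy $\pi^u\in\Pi_0$. Their mixture $\pi^*$ is again a policy in the sense of Section 2. Indeed, only finitely many of the $U_m$ matter at stage $t$, and $\pi_t^*(\cdot\mid h_t)$ is the average of the kernels $\pi_t^u(\cdot\mid h_t)$ with weights proportional to $\prod_{\tau<t}\pi_\tau^u(\{a_\tau\}\mid h_\tau)$. These weights do not involve $\theta$.

**Theorem 3.4** *a) For every $\theta$ satisfying Assumption 3.1 and every $x\in X$,*

$$\Delta(\pi^*,\theta,x)\le66\,b^2H^3\min\{\kappa(\theta,x),1\}^{1-1/p}.$$

*In particular, $\pi^*$ is asymptotically discount optimal at every such $(\theta,x)$ with $\kappa(\theta,x)=0$.*

*b) Let $\alpha\in(0,1)$, $p\in(1,\infty]$ and $\delta=2^{-d}$, where $d\ge1$ is an integer. There exist a model with countable discrete $X$, two actions, compact $S$, continuous $F$ and bounded $c$, an initial state $x$, and a family $\Theta\subset\mathbb P(S)$ with the following properties.*

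- *Every $\theta\in\Theta$ satisfies Assumption 3.1, with $\beta_0=0$ and $b_0=2$.*
- *$\log|X_t|\le(4\delta+o(1))\,t\log\log t$, so that $\kappa(\theta,x)\le8\delta$ for all $\theta$.*
- *For every $\pi\in\Pi$ there is $\theta\in\Theta$ with $\Delta(\pi,\theta,x)\ge\frac18\alpha H\delta^{1-1/p}$.*

To compare $\pi^*$ with the policies of [10], let $A$ be finite and $0\le c\le1$, and let $\theta_t$ be the empirical distribution of $\xi_0,\ldots,\xi_{t-1}$. The certainty equivalence policy $\hat\pi$ uses an action that is optimal at $x_t$ for $\theta_t$. The iterative policy $\bar\pi$ uses a minimizer at $y=x_t$ in

$$\bar V_t(y):=\min_{a\in A(y)}\Big\{c(y,a)+\alpha\int\bar V_{t-1}(F(y,a,s))\,\theta_t(ds)\Big\},\qquad\bar V_0:=0.$$

**Theorem 3.5** *Consider models with finite $A$ and $0\le c\le1$.*

*a) If $\log|X_t|=o(t)$, then $\hat\pi$ and $\bar\pi$ are asymptotically discount optimal at $(\theta,x)$ for every $\theta$. For every $\delta>0$ there is a two-action model with $\log|X_t|\le\delta t+1$, and a distribution $\theta$, for which neither policy is.*

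*b) If $\log|X_t|=o(t\log\log t)$, then $\pi^*$ is asymptotically discount optimal at $(\theta,x)$ for every $\theta$.*

*c) Fix $\alpha$ and a sufficiently large constant $C$. Let $\mathcal C$ be the class of two-action models, with given initial state, such that $|X_t|\le Ce^t$ for all $t$. There are $c_1,c_2>0$, depending only on $\alpha$, such that for all large $T$,*

$$\frac{c_1}{\log\log T}\le\sup_{\mathcal C}\ \inf_{\pi\in\Pi}\ \sup_{\theta\in\mathbb P(S)}E_x^\pi\Phi(x_T,a_T)\le\frac{c_2}{\log\log T}.$$

*The upper bound is achieved by $\pi^*$.*

**Remark 3.6** a) For $p=\infty$, the model of Theorem 3.4(b) satisfies Assumption 3.2 of [10] with a constant weight function. Hence the equicontinuity required in Assumption 3.7 of [10] cannot be relaxed to continuity, whatever policy is used.

b) The threshold is sharp over classes of models, but $\kappa=0$ is not claimed to be necessary for an individual model. For example, let $p=\infty$, let Assumption 3.1 hold, and suppose that the functions $V^*(F(y,a,\cdot))$ are equicontinuous, as in [10]. By (6),

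$$\sup\big|G^{1,q}_{\hat\theta_t}-G^{1,q}_\theta\big|\le H\sup_{y,a}\Big|\int V^*(F(y,a,s))\,(\hat\theta_t-\theta)(ds)\Big|+H\sup(V_q-V^*).$$

Weak convergence is uniform over bounded equicontinuous families [16], and $\hat\theta_t$ is the empirical distribution of $n\to\infty$ i.i.d. observations. The right side thus tends to zero in mean, and $\pi^*$ is asymptotically discount optimal in this case too, for any value of $\kappa$.

## 4 Proofs

### 4.1 Preliminary lemmas

Let $G^q(y,i)$ be the least discounted cost from $y$ under $\theta$ when the first action is $f_i(y)$ and only $f_1,\ldots,f_q$ are used afterwards. Then $V_q=\min_{i\le q}G^q(\cdot,i)$.

**Lemma 4.1** *Suppose that Assumption 3.1 holds.*

*a) If $p<\infty$, every policy satisfies $E_x^\pi W^p(x_t)\le bW^p(x)$ and $\limsup_tE_x^\pi W^p(x_t)\le b$.*

*b) $G^q\le HbW$ and $0\le G^q-G_\theta^{L,q}\le\psi_L$.*

*c) For $i\le q$, $\ 0\le\Phi(y,f_i(y))\le G^q(y,i)-V^*(y)$.*

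*d) For every policy, $E_x^\pi(V_{q(t)}-V^*)(x_t)\to0$.*

**Proof:** Iteration of (3) gives $E_x^\pi W^p(x_t)\le\beta_0^tW^p(x)+b_0/(1-\beta_0)$, and hence (a).

Jensen's inequality then gives the first bound in (b). For $p<\infty$ we have $c-\min\{c,L\}\le W^pL^{1-p}$, so truncation lowers the cost of any policy by at most $\psi_L$. For $p=\infty$ it has no effect. This proves (b).

It follows that $G^q=\lim_LG_\theta^{L,q}$ is measurable and that

$$G^q(y,i)=c(y,f_i(y))+\alpha\int V_q(F(y,f_i(y),s))\,\theta(ds).$$

Since $V_q\downarrow V^*$, the function $V^*$ is measurable and the upper bound in (c) holds. For the lower bound, let $q\to\infty$ in $V_q\le G^q(\cdot,i)$.

Part (d) is immediate for $p=\infty$. For $p<\infty$ the expectation is at most

$$\sup_{\{W\le w\}}(V_{q(t)}-V^*)+Hb^2W^p(x)w^{1-p}.$$

Let $t\to\infty$ and then $w\to\infty$. $\diamond$

The next lemma treats planning at a fixed state. As in [12], the bound does not depend on the state space.

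**Lemma 4.2** *a) $\sup|G_\mu^{L,q}-G_{\mu'}^{L,q}|\le LH^2\|\mu-\mu'\|$ for all $\mu,\mu'\in\mathbb P(S)$.*

*b) Let $\theta'$ be the empirical distribution of i.i.d. variables $\xi'_1,\ldots,\xi'_n$ with law $\theta$. For every $y\in X$,*

$$E\max_{i\le q}\big|G_{\theta'}^{L,q}(y,i)-G_\theta^{L,q}(y,i)\big|\le L\omega_{n,q},\qquad\omega_{n,q}:=\frac{2H^3}{n}+2H^2\sqrt{\frac{2H\log(q+2)}{n}}.$$

**Proof:** a) By (6), the supremum $z$ satisfies $z\le\alpha z+\alpha LH\|\mu-\mu'\|$.

b) Denote the maximum by $e(y)$. Put $r:=2H\log(q+2)\ge2$ and $z:=\sup_y\|e(y)\|_r\le LH$, where $\|\cdot\|_r$ is the $L^r$ norm. With $V:=\min_iG_\theta^{L,q}(\cdot,i)$, equation (6) gives

$$\big|G_{\theta'}^{L,q}-G_\theta^{L,q}\big|(y,i)\le\frac\alpha n\sum_{j=1}^ne\big(F(y,f_i(y),\xi'_j)\big)+\alpha\Big|\int V(F(y,f_i(y),s))\,(\theta'-\theta)(ds)\Big|.$$

Integration of Hoeffding's tail bound shows that the last integral has $L^r$ norm at most $LH\sqrt{r/n}$.

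Let $e_j$ be the function $e$ computed with $\xi'_j$ replaced by an independent copy. It has the same law as $e$ and is independent of $\xi_j'$. By (a), $\sup|e-e_j|\le LH^2/n$. Hence each term of the sum has $L^r$ norm at most $z+LH^2/n$.

Taking the maximum over $i$ costs at most a factor $q^{1/r}$, so

$$z\le\alpha q^{1/r}\big(z+LH^2/n+LH\sqrt{r/n}\big).$$

Since $\alpha q^{1/r}\le\exp(-1/(2H))$, we obtain $z\le2H\big(LH^2/n+LH\sqrt{r/n}\big)=L\omega_{n,q}$. $\diamond$

It remains to show that the resampled disturbances are nearly as good as fresh ones. Fix a stage $t$ with $M\ge2$, and note that all blocks in use satisfy $2k/3\le m<k$. Alongside $J_i$, draw $J_i'$ uniformly from the unused half $B_{m_i}\setminus U_{m_i}$. Write $\xi_J=(\xi_{J_1},\ldots,\xi_{J_n})$, and define $\xi_{J'}$ likewise.

We first show that the state cannot tell used observations from unused ones.

**Lemma 4.3** *Under $\pi^*$,*

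$$\|\mathcal L(x_t,\xi_J)-\mathcal L(x_t,\xi_{J'})\|\le\zeta_t:=(32n^3q)^{1/2}\,2^{-k/3}.$$

**Proof:** Obtain $U'$ from $U$ by replacing each $J_i$ with $J_i'$. The blocks $m_i$ are distinct, and $(U',J',J)$ has the same law as $(U,J,J')$. Therefore $\mathcal L(x_t,\xi_{J'})$ is also the law of $(x_t,\xi_J)$ when the system is run with $\pi^{U'}$. It suffices to bound by $\zeta_t$ the distance between the laws of $h_t$ under $\pi^u$ and $\pi^{u'}$, for each possible pair $(u,u')$.

Fix a stage $\tau<t$ and a history $h_\tau$. If $k(\tau)<12$, the two policies agree. Otherwise, couple their draws so that they coincide unless one of the $n$ replaced indices is drawn. That event has probability at most $\chi:=2n\,4^{-2k/3}$.

The two distributions $(p_i)$ and $(p'_i)$ of the selector index thus satisfy $\sum_i|p_i-p_i'|\le2\chi$. Moreover $p_i'\ge1/(nq)$ for $i\le q(\tau)$, because $n$ and $q$ are nondecreasing in time. The relative entropy of the action distributions is at most

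$$\sum_i(p_i-p_i')^2/p_i'\le4nq\chi^2.$$

The disturbances have the same conditional law under both policies. By the chain rule, the relative entropy of the laws of $h_t$ is at most

$$4^{k+1}\cdot4nq\chi^2=64n^3q\,4^{-k/3}.$$

Pinsker's inequality completes the proof. $\diamond$

Under $\pi^*$, define

$$d_i:=\big\|\mathcal L(x_t,\xi_{J_1},\ldots,\xi_{J_i})-\mathcal L(x_t,\xi_{J_1},\ldots,\xi_{J_{i-1}})\otimes\theta\big\|,\qquad\eta_t:=\frac1n\sum_{i=1}^nd_i.$$

The following lemma is the source of the iterated logarithm. Remembering $\ell$ units per observation allows the state to tilt the distribution of a block by a factor of about $e^{\ell}$. The tilts of successive blocks form martingale differences, so they cancel once $\log M$ is much larger than $\ell$.

**Lemma 4.4** *Let $\varepsilon,\ell>0$, and suppose that $I_\tau(\varepsilon)<\ell\tau$ for all $\tau\in[\sqrt t,t]$. Then, with an absolute constant $C_0$,*

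$$\eta_t\le\frac{8\ell+2}{\log M}+\varepsilon+C_0(\log t)^{-1/8}. \tag{7}$$

*Consequently, $\limsup_t\eta_t\le16\kappa(\theta,x)$.*

**Proof:** Fix $u$ and $i\le n$, and work under $\pi^u$.

*Step 1: the conditional distribution of a block.* For $m\in\mathcal K_i$, put

$$O_m:=B_m\setminus u_m,\qquad N:=|O_m|=4^m/2,\qquad Z_m:=\big(h_{4^m},(\xi_j)_{j\in u_m}\big),\qquad Y_m:=x_{4^{m+1}}.$$

The variables $(\xi_j)_{j\in O_m}$ are i.i.d. with law $\theta$ and are independent of $Z_m$. Define the stochastic kernel

$$\mu_m(\cdot):=\frac1N\sum_{j\in O_m}P(\xi_j\in\cdot\mid Z_m,Y_m).$$

Since $S$ is a Borel space, $\mu_m$ has a density $\varphi$ with respect to $\mu_m+\theta$ that is jointly measurable in $(Z_m,Y_m,s)$. Let

$$D_m=D_m(Z_m,Y_m):=\{s:\varphi>\sqrt M(1-\varphi)\}.$$

Put $g_m:=\varphi/(1-\varphi)$ outside $D_m$, and $g_m:=0$ on $D_m$. For every value of $(Z_m,Y_m)$,

$$\theta(D_m)\le M^{-1/2},\qquad0\le g_m\le\sqrt M,\qquad\int_Bg_m\,d\theta=\mu_m(B\setminus D_m). \tag{8}$$

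*Step 2: the set $D_m$ carries little mass.* Put $\gamma:=(8\ell+2)/\log M$. Let $\Gamma$ be the event that at least $\gamma N$ of the variables $\xi_j$, $j\in O_m$, lie in $D_m(Z_m,Y_m)$. This event is determined by $(h_\tau,x_{2\tau})$, where $\tau:=2\cdot4^m=4N$ belongs to $[\sqrt t,t]$.

Under any product law $\mathcal L(h_\tau)\otimes\nu$, those $N$ variables are independent of $(Z_m,Y_m)$. By (8) and a union bound over subsets of $O_m$, the product probability of $\Gamma$ is at most

$$2^NM^{-\gamma N/2}=2^Ne^{-(4\ell+1)N}.$$

Inequality (4), with $I=\ell\tau=4\ell N$, gives $P(\Gamma)\le(2/e)^N+\varepsilon$. Hence

$$E\mu_m(D_m)=E\,\frac1N\sum_{j\in O_m}1_{D_m}(\xi_j)\le\gamma+\varepsilon+(2/e)^N. \tag{9}$$

*Step 3: averaging over blocks.* Let $\mathcal F_m:=\sigma(h_{4^m})$, and take a jointly measurable version of $\bar g_m(s):=E[g_m(s)\mid\mathcal F_m]$. We have $E[\mu_m(B)\mid\mathcal F_m]=\theta(B)$ for each $B$. Together with (8), this gives $\bar g_m\le1$ almost everywhere for $P\otimes\theta$, and

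$$E\int(1-\bar g_m)\,d\theta=E\mu_m(D_m).$$

The variable $g_m(s)$ is $\mathcal F_{m+1}$-measurable, so the differences $g_m(s)-\bar g_m(s)$ are orthogonal for distinct $m$. Since $\int g_m^2\,d\theta\le\sqrt M$,

$$E\int\Big(\frac1M\sum_{m\in\mathcal K_i}(g_m-\bar g_m)\Big)^2d\theta\le M^{-1/2}.$$

For $\bar\mu:=M^{-1}\sum_{m\in\mathcal K_i}\mu_m$, it follows that

$$E\|\bar\mu-\theta\|\le E\int\Big(1-\frac1M\sum_{m\in\mathcal K_i}g_m\Big)^+d\theta\le\frac1M\sum_{m\in\mathcal K_i}E\mu_m(D_m)+M^{-1/4}. \tag{10}$$

*Step 4: passage to stage $t$.* The policy $\pi^u$ reads only the current state and the disturbances indexed by $u$. Hence $x_t$ is a function of $(Z_m,Y_m)$ and of the disturbances and randomizations from stage $4^{m+1}$ onward. The latter are independent of $h_{4^{m+1}}$. For $j\in O_m$, the conditional law of $\xi_j$ given $(Z_m,Y_m,x_t)$ is therefore its conditional law given $(Z_m,Y_m)$.

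Observations from earlier groups are contained in $Z_m$. Given $u$, the indices $J'_1,\ldots,J'_n$ are independent of each other and of $h_t$. Thus, for measurable $\phi$ with values in $[0,1]$,

$$E\phi(x_t,\xi_{J_1'},\ldots,\xi_{J_i'})=E\int\phi(x_t,\xi_{J_1'},\ldots,\xi_{J_{i-1}'},s)\,\bar\mu(ds).$$

Replacing $\bar\mu$ by $\theta$ changes the right side by at most $E\|\bar\mu-\theta\|$.

Now use (9) and (10), average over $u$, and pass from $J'$ to $J$ by Lemma 4.3. Since $N\ge\sqrt t/4$, we get

$$d_i\le\gamma+\varepsilon+(2/e)^{\sqrt t/4}+M^{-1/4}+2\zeta_t.$$

As $M$ has order $\sqrt{\log t}$, this proves (7).

Finally, let $\kappa'>\kappa(\theta,x)$ and $\varepsilon>0$. For large $t$, the hypothesis holds with $\ell=\kappa'\log\log t$. Because $\log M\sim\frac12\log\log t$, we have $\limsup_t\eta_t\le16\kappa'+\varepsilon$. Let $\kappa'\downarrow\kappa(\theta,x)$ and $\varepsilon\downarrow0$. $\diamond$

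### 4.2 Proof of Theorem 3.4

**a)** We use a sequential coupling, as in [13]. Given $x_t$ and the pairs already constructed, couple the conditional law of $\xi_{J_i}$ given $(x_t,\xi_{J_1},\ldots,\xi_{J_{i-1}})$ maximally with $\theta$. This produces i.i.d. variables $\xi'_1,\ldots,\xi'_n$ with law $\theta$, independent of $x_t$, such that $P(\xi_i'\ne\xi_{J_i})=d_i$. Their empirical distribution $\theta'$ satisfies $E\|\hat\theta_t-\theta'\|\le\eta_t$.

Fix an integer $L\ge1$, and let

$$\mathcal E_L:=\max_{L'\le L}\ \max_{i\le q}\big|G_{\hat\theta_t}^{L',q}(x_t,i)-G_\theta^{L',q}(x_t,i)\big|.$$

The two parts of Lemma 4.2 give

$$E\mathcal E_L\le LH^2\eta_t+L^2\omega_{n,q}.$$

We claim that

$$|\hat G_t(i)-G^q(x_t,i)|\le\mathcal E_L+\psi_L(x_t),\qquad i\le q. \tag{11}$$

For the upper estimate on $\hat G_t(i)$, take level $L$ in the infimum. For the lower estimate, use Lemma 4.1(b). A level $L'\le L$ contributes at least $G^q(x_t,i)-\mathcal E_L$. By monotonicity in the truncation level, a level $L'>L$ contributes at least

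$$G_{\hat\theta_t}^{L,q}(x_t,i)\ge G^q(x_t,i)-\mathcal E_L-\psi_L(x_t).$$

This proves (11).

The minimizing index therefore satisfies $G^q(x_t,i)-V_q(x_t)\le2\mathcal E_L+2\psi_L(x_t)$. The uniformly chosen index is used with probability $1/n$. Lemma 4.1(b) and (c) now yield

$$E\Phi(x_t,a_t)\le2LH^2\eta_t+2L^2\omega_{n,q}+2E\psi_L(x_t)+E(V_q-V^*)(x_t)+\frac{Hb}{n}EW(x_t). \tag{12}$$

The second, fourth and fifth terms tend to zero. Put $\bar\kappa:=\min\{\kappa(\theta,x),1\}$. Lemma 4.4 and the bound $\eta_t\le1$ give $\limsup_t\eta_t\le16\bar\kappa$.

If $p=\infty$, the choice $L=1$ gives $\limsup_tE\Phi(x_t,a_t)\le32H^2\bar\kappa$. If $p<\infty$, then

$$\limsup_tE\Phi(x_t,a_t)\le32LH^2\bar\kappa+2Hb^2L^{1-p}.$$

When $\bar\kappa=0$, let $L\to\infty$. Otherwise take $L=\lceil\bar\kappa^{-1/p}\rceil\le2\bar\kappa^{-1/p}$. In every case the upper limit is at most $66b^2H^2\bar\kappa^{1-1/p}$. Since $\Phi(x_t,a_t)\ge0$, identity (2) proves (a).

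**b)** *The model.* Let $\mathsf C=\{0,1\}^{\mathbb N}$ carry the fair coin-tossing measure $\lambda$. A cylinder of length $l$ is a set that fixes the first $l$ coordinates. Fix a cylinder $\mathsf C_0$ of length $d$, so that $\lambda(\mathsf C_0)=\delta$. Let $l_t$ be the least integer with

$$2^{l_t}\ge8(t+2)\log^2(t+2).$$

Then $\sum_{t\ge0}2^{-l_t}\le1/2$.

A state is a triple $(t,R,z)$, where $t\ge0$ is an integer, $z\in\{0,1\}$, and $R$ is a set of at most $2\delta t+2$ cylinders of length at most $l_t$. Write $D(R):=\mathsf C_0\setminus\bigcup R$. The initial state is $(0,\emptyset,0)$, and $A=\{-1,1\}$.

A disturbance is a pair $s=(v,y)$. Here $v\in\mathsf C$, and $y=(y_{t,D})$ has entries in $\{-1,0,1\}$, indexed by the integers $t\ge0$ and the clopen sets $D\subset\mathsf C$. The index set is countable, so $S$ is compact and metrizable.

The state $(t,R,z)$ moves to $(t+1,R',z')$ by the following rules.

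- If $v\in\mathsf C_0$, add to $R$ the cylinder of length $l_t$ that contains $v$. Otherwise leave $R$ unchanged.
- If the result has more than $2\delta(t+1)+2$ elements, which we call an overflow, replace it by $\{\mathsf C\}$. This defines $R'$.
- Put $z':=1\{y_{t,D(R)}=-a\}$.

The cost is $c:=\delta^{-1/p}z$. For a given state and action, $F$ depends on finitely many coordinates of $s$, so it is continuous.

*The number of states.* There are fewer than $32(t+2)\log^2(t+2)$ cylinders of length at most $l_t$. The inequality $\sum_{j\le r}\binom Nj\le(eN/r)^r$, valid for $1\le r\le N$, gives

$$\log|X_t|\le\log2+(2\delta t+2)\Lambda_t,\qquad\Lambda_t:=\log\frac{32e(t+2)\log^2(t+2)}{2\delta t+2}. \tag{13}$$

For fixed $\delta$ we have $\Lambda_t=2\log\log t+O(1)$. This gives the asserted growth, and (5) gives $\kappa\le8\delta$.

*The distributions.* For a family of signs $\sigma=(\sigma_{t,D})$, let $\theta_\sigma$ be the law of $(v,y)$ when

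$$v\sim\lambda,\qquad y_{t,D}=\sigma_{t,D}1_D(v).$$

Let $\Theta$ be the family of all $\theta_\sigma$. Under each of them, $z'=1$ has probability at most $\delta$. For $p<\infty$, (3) therefore holds with $W^p=1+z/\delta$, $\beta_0=0$ and $b_0=2$.

The action $\sigma_{t,D(R)}$ ensures that $z'=0$. Hence $V^*=c$, and

$$\Phi((t,R,z),a)=\alpha\delta^{-1/p}\lambda(D(R))\,1\{a\ne\sigma_{t,D(R)}\}. \tag{14}$$

*The unvisited set.* Write $D_t:=D(R_t)$. This set is a function of $v_0,\ldots,v_{t-1}$ and contains none of these points.

Let $S_t$ count the indices $j<t$ with $v_j\in\mathsf C_0$. An overflow requires $S_t>2\delta t+2$ for some $t$. At such a time the mean-one martingale $2^{S_t}(1+\delta)^{-t}$ exceeds $4$, because $4^\delta\ge1+\delta$. By the maximal inequality, an overflow ever occurs with probability at most $1/4$. Consequently,

$$E\lambda(D_t)\ge\delta-\delta\sum_j2^{-l_j}-\delta/4\ge\delta/4.$$

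*Failure of every policy.* Fix $\pi$, and let the $\sigma_{t,D}$ be independent fair signs. Condition on $v_0,\ldots,v_{t-1}$ and on the randomization of the policy. Then $(h_t,a_t)$ depends only on those signs $\sigma_{\tau,D}$ for which $D$ contains some $v_j$ with $j<t$. The sign $\sigma_{t,D_t}$ is not among them, so it differs from $a_t$ with conditional probability $1/2$.

Writing $E_\sigma$ for the average over signs, we obtain from (14)

$$E_\sigma E_x^\pi\Phi(x_t,a_t)\ge\tfrac18\alpha\delta^{1-1/p}\quad\text{for every }t. \tag{15}$$

The discrepancies are uniformly bounded. By (2) and the reverse Fatou lemma,

$$E_\sigma\Delta(\pi,\theta_\sigma,x)\ge\tfrac18\alpha H\delta^{1-1/p}.$$

Some $\sigma$ has at least this loss. $\diamond$

### 4.3 Proof of Theorem 3.5

**a)** Take $L=1$ and $q=|A|$, and omit these superscripts. Let $e_t(y):=\max_i|G_{\theta_t}(y,i)-G_\theta(y,i)|$. By Lemma 4.2, $Ee_t(y)\le\omega_{t,q}$, and changing one observation changes $e_t(y)$ by at most $H^2/t$. The bounded differences inequality gives

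$$P\Big(\max_{y\in X_t}e_t(y)>\omega_{t,q}+\varepsilon\Big)\le|X_t|\exp(-2t\varepsilon^2/H^4)\to0.$$

Under $\hat\pi$ we have $0\le\Phi(x_t,a_t)\le2e_t(x_t)\le2H$. Its optimality follows from (2).

For $\bar\pi$, put $V_{\theta_t}:=\min_iG_{\theta_t}(\cdot,i)$ and $z_t:=\sup|\bar V_{t-1}-V_{\theta_t}|$. Since $\|\theta_{t+1}-\theta_t\|\le1/(t+1)$, we have $z_{t+1}\le\alpha z_t+H^2/(t+1)$. Thus $z_t\to0$ uniformly over samples. The bound $\Phi(x_t,a_t)\le2e_t(x_t)+2z_t$ proves the optimality of $\bar\pi$.

For the counterexample we may assume that $\delta=2^{-d}$. Take $S=\mathsf C$, $\theta=\lambda$ and $A=\{0,1\}$, with states $(t,R_t,z_t)$ and $z_0=0$.

- For $t<2^d$, let $R_t=\emptyset$.
- For $2^m\le t<2^{m+1}$ with $m\ge d$, let $R_t$ consist of the cylinders of length $m$ inside $\mathsf C_0$ that contain one of $\xi_{2^m},\ldots,\xi_{t-1}$.

Put $D_t:=\mathsf C_0\setminus\bigcup R_t$ and

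$$z_{t+1}:=a_t1_{D_t}(\xi_t),\qquad c(x_t,a):=\tfrac12z_t+\tfrac38\alpha\lambda(D_t)1\{a=0\}.$$

This is a system of the form (1), and $|X_t|\le2^{1+\delta t}$.

Actions do not affect $(t,R_t)$, and $z_t$ affects only the current cost. Therefore $\Phi(x_t,a)=\alpha a\lambda(D_t)/8$. For the same reason, when $t\ge2$, either empirical policy can choose $0$ only if $\theta_t(D_t)\ge\frac34\lambda(D_t)$.

Let $t=2^{m+1}-1$ and $m\to\infty$. Then

$$E\lambda(D_t)=\delta(1-2^{-m})^{2^m-1}\ge\delta/e.$$

The set $D_t$ is independent of the first $2^m$ observations and contains none of the others. Hence $\varepsilon_t:=\theta_t(D_t)-\lambda(D_t)/2$ tends to zero in mean. The choice $a_t=0$ forces $\lambda(D_t)\le4\varepsilon_t$, so

$$E\Phi(x_t,a_t)\ge\frac\alpha8\Big(\frac\delta e-4E|\varepsilon_t|\Big).$$

By (2), both policies have asymptotic loss at least $\alpha\delta/(8e)$.

**b)** This follows from (5) and Theorem 3.4(a).

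**c)** On $\mathcal C$, inequality (5) gives $I_\tau(\varepsilon)<3\tau$ for all $\varepsilon>0$ and all $\tau>\log C$. Lemma 4.4 yields $\eta_T=O(1/\log\log T)$, uniformly in the model and in $\theta$. In (12), with $p=\infty$ and $L=1$, the other terms are $O((\log T)^{-1/5})$. This proves the upper bound.

For the lower bound, use the model of Theorem 3.4(b) with $p=\infty$ and

$$\frac1{20\log\log T}<\delta=2^{-d}\le\frac1{10\log\log T}.$$

After stage $T+1$, send every state to one absorbing state of zero cost.

For large $T$ and $t\le T+1$,

$$\Lambda_t\le\log\big(32e\,\delta^{-1}\log^2(t+2)\big)\le\tfrac52\log\log T,$$

so $2\delta t\Lambda_t\le t/2$. Also,

$$2\Lambda_t\le2\log\big(16e(t+2)\log^2(t+2)\big)\le t/2+C_1$$

with an absolute constant $C_1$. By (13), the model belongs to $\mathcal C$ whenever $C\ge2e^{C_1}$.

The modification does not affect (15) at stage $T$. Hence every policy has expected discrepancy at least $\alpha/(160\log\log T)$ at that stage for some $\theta$. $\diamond$

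## 5 Examples

### 5.1 Sufficient conditions for zero memory rate

**Proposition 5.1** *Each of the following conditions implies $\kappa(\theta,x)=0$. All estimates are required uniformly over $\pi\in\Pi_0$.*

*a) The mutual information between $h_t$ and $x_{2t}$ is $o(t\log\log t)$.*

*b) $X$ is a subset of $\mathbb Z^d$ or $\mathbb R^d$, equipped with counting or Lebesgue measure $\mathsf m$ respectively, and $E_x^\pi\log(1+|x_t|)=o(t\log\log t)$. Moreover, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $Q(B\mid y,a)\le C_\varepsilon\mathsf m(B)+\varepsilon$ for all $B,y,a$. (On $\mathbb Z^d$ the last requirement is automatic.)*

*c) Some fixed state $x^\circ$ is visited during $(t,2t]$ with probability tending to one.*

*d) Inequality (3) holds with $p<\infty$, and there are $w>b_0/(1-\beta_0)$, $\rho>0$ and $\nu_0\in\mathbb P(X)$ such that $Q(\cdot\mid y,a)\ge\rho\nu_0$ whenever $W^p(y)\le w$.*

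**Proof:** a) Take $\nu=\mathcal L(x_{2t})$. Let $\imath$ be the logarithm of the density of $\mathcal L(h_t,x_{2t})$ with respect to $\mathcal L(h_t)\otimes\nu$. Its mean is the mutual information, and $E\imath^-\le1$. Hence $P(\imath>I)\le(E\imath+1)/I$, and (4) holds with $I=(E\imath+1)/\varepsilon$.

b) By Markov's inequality, there are radii $r_t$ with $\log(1+r_t)=o(t\log\log t)$ and $P(|x_{2t}|>r_t)\le\varepsilon$. Condition on $(h_{2t-1},a_{2t-1})$, and dominate the restriction of $\mathsf m$ to $\{|y|\le r_t\}$ by $(2r_t+1)^d$ times a probability measure. Taking $C_\varepsilon\ge1$, we obtain

$$I_t(2\varepsilon)\le\log C_\varepsilon+d\log(2r_t+1).$$

c) and d) Suppose that there are events $\Omega_\tau$, $t\le\tau<2t$, each determined by $h_{\tau+1}$ and independent auxiliary randomization, such that

$$P(x_{\tau+1}\in B,\ \Omega_\tau\mid h_\tau)\le\nu_0(B),\qquad P\Big(\bigcup_\tau\Omega_\tau\Big)\ge1-\varepsilon. \tag{16}$$

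For a word $\mathbf i$ of $2t-\tau-1$ selector indices, each at most $q(2t)$, let $Y_{\tau,\mathbf i}$ be the state reached from $x_{\tau+1}$ by using these selectors with the actual disturbances. By (16), the joint law of $(h_t,Y_{\tau,\mathbf i})$ on $\Omega_\tau$ is at most $\mathcal L(h_t)\otimes\nu_{\mathbf i}$. Here $\nu_{\mathbf i}$ is the law reached from $\nu_0$ by the same word.

For each $\tau$, the state $x_{2t}$ equals one of the $Y_{\tau,\mathbf i}$. Summing over at most $t\,q(2t)^t$ pairs $(\tau,\mathbf i)$ gives

$$I_t(\varepsilon)\le\log t+t\log q(2t)=O(t\log\log\log t).$$

In case (c), (16) holds for large $t$ with $\Omega_\tau=\{x_{\tau+1}=x^\circ\}$ and $\nu_0$ the unit mass at $x^\circ$.

In case (d), put $K:=\{W^p\le w\}$ and use the splitting construction [14]. Given $h_{\tau+1}$, let $\Omega_\tau$ occur with probability

$$\rho\,1_K(x_\tau)\,\frac{d\nu_0}{dQ(\cdot\mid x_\tau,a_\tau)}(x_{\tau+1}).$$

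The first part of (16) holds, and each visit to $K$ produces $\Omega_\tau$ with conditional probability $\rho$.

Outside $K$, (3) contracts the expectation of $W^p$ by the factor $\beta_1:=\beta_0+b_0/w<1$. A given run of $l$ stages therefore avoids $K$ with probability at most $\beta_1^lbW^p(x)$. Consider $l=\lfloor\sqrt t\rfloor$ disjoint runs of length $l$ in $[t,2t)$. The probability that no $\Omega_\tau$ occurs is at most

$$l\beta_1^lbW^p(x)+(1-\rho)^l,$$

which tends to zero. $\diamond$

Condition (b) allows unstable systems. Consider, on $\mathbb R^d$,

$$x_{t+1}=F_0(x_t,a_t,\xi_t^{(1)})+\xi_t^{(2)},\qquad|F_0(y,a,s)|\le C(1+|y|),$$

where $F_0$ is measurable and $\xi_t^{(1)}$ has an arbitrary law. Suppose that $\xi_t^{(2)}$ is independent of $\xi_t^{(1)}$ and has a density and a finite logarithmic moment. Then $E\log(1+|x_t|)=O(t)$, and truncating the density gives the required bound on $Q$. For finitely many actions and any bounded measurable cost, $\pi^*$ is thus asymptotically discount optimal.

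### 5.2 An inventory system with discontinuous costs

Take the stock dynamics studied in [10],

$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad X=S=[0,\infty),$$

now with a finite set $A\subset[0,a^*]$ of order sizes. Let $c$ be any measurable function with

$$0\le c(y,a)\le W(y):=\bar b\,e^{\gamma y},$$

where $\bar b\ge1$ and $\gamma>0$. Fix $p\in(1,\infty)$ and $\beta_0<1$, and let the demand have any distribution satisfying

$$\int e^{p\gamma(a^*-s)}\,\theta(ds)\le\beta_0. \tag{17}$$

Separating the cases $F=0$ and $F>0$ gives (3) with $b_0=\bar b^{\,p}$, together with

$$\int W^p(F(y,a,s))\,1\{F(y,a,s)>0\}\,\theta(ds)\le\beta_0W^p(y).$$

Under any policy, the stock therefore stays positive throughout $(t,2t]$ with probability at most $\beta_0^tbW^p(x)$. Proposition 5.1(c) applies with $x^\circ=0$.

By Theorem 3.4(a), $\pi^*$ is asymptotically discount optimal for every initial stock and every $\theta$ satisfying (17). The example in [10] allows an interval of order sizes, but requires integer demands that always exceed $a^*$. Here the demand may be discrete, absolutely continuous or singular, it may fall below $a^*$, and the cost need not be continuous anywhere.
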